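# DAMPED VISCOSITY ITERATION FOR SET-VALUED VARIATIONAL INCLUSIONS, EQUILIBRIA AND FIXED POINTS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a viscosity method for a common solution of countably many inclusions $0\in(A_i+B_i)x$, a monotone equilibrium problem and the fixed-point problem of a demiclosed quasi-nonexpansive mapping on a finite dimensional Hadamard manifold. We assume that a common solution exists, that the fields are monotone (for $A_i$, a Minty condition on the sum suffices), and that the resolvents of $B_i$ and of the bifunction are everywhere defined. Each $A_i$ is locally bounded, with closed graph and nonempty convex values. We prove convergence without continuity of the $A_i$, nonexpansive forward steps, any further relation among the $A_i$, or any hypothesis on the generated sequence. An iteration uses one forward evaluation and no line search. The step sizes tend to zero, and a local curvature bound is needed only if the curvature is unbounded below. Applications to nonsmooth minimization and to pseudomonotone variational inequalities are given.

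**Keywords.** Viscosity iteration; Variational inclusion; Equilibrium problem; Set-valued vector field; Quasi-nonexpansive mapping; Hadamard manifold.

## 1. Introduction

Variational inequalities go back to Hartman and Stampacchia [12], and Németh [20] formulated them on Hadamard manifolds. Resolvent methods adapt well to this setting. Explicit methods are harder to handle, because negative curvature spreads geodesics apart.

Let $C$ be a nonempty closed geodesic convex subset of a Hadamard manifold $\mathcal M$. The equilibrium problem for $\Phi:C\times C\to\mathbf R$ asks for $x^*\in C$ with
$$\Phi(x^*,y)\ge0\quad\forall y\in C. \tag{1.1}$$
Its solution set is denoted by $\mathrm{EP}(\Phi)$. The problem and its resolvent $T_r^\Phi$ were studied by Colao et al. [10] and Wang et al. [25].

Ansari et al. [2] and Al-Homidan et al. [1] applied forward-backward steps to the inclusion $0\in(A+B)x$. Chang et al. [9] combined finitely many inclusions with (1.1) and a fixed-point problem on a bounded set. Ceng, Zeng and Zhao [8] then treated countably many inclusions by the following viscosity method, in the sense of Moudafi [19]:
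$$\begin{cases}u_n=J^B_{\lambda_n}\exp_{x_n}(-\lambda_nA_nx_n),\\ x_{n+1}=\exp_{f(x_n)}(1-\alpha_n)\exp^{-1}_{f(x_n)}(T_r^\Phi Su_n).\end{cases} \tag{1.2}$$
Here $f$ is a contraction, $S$ is nonexpansive, $B$ is maximal monotone, and the $A_i$ are single-valued, continuous and monotone. Besides solvability and standard conditions on $\Phi$, they assume the following.

(a) There are $\rho\in[0,1)$ and $\kappa,\xi>0$ such that, for all $i,j$, all $x,y\in C$ and all $\lambda,\mu\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$,
$$d(\exp_x(-\lambda A_ix),\exp_y(-\mu A_jy))\le(1-\rho)d(x,y)+\kappa|\lambda-\mu|+\xi\|A_iy-A_jy\|. \tag{1.3}$$

(b) $\sum_n\sup_{x\in D}\|A_nx-A_{n-1}x\|<\infty$ for bounded $D\subset C$, and the limit field $A$ satisfies $(A+B)^{-1}0=\bigcap_i(A_i+B)^{-1}0$.

(c) $\mathrm{Fix}(T_r^\Phi S)=\mathrm{Fix}(S)\cap\mathrm{Fix}(T_r^\Phi)$.

(d) $\alpha_n\to0$, $\sum\alpha_n=\infty$, and both $\{\alpha_n\}$ and $\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]$ have bounded variation.

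Their main result [8, Theorem 3.4] says that $\{x_n\}$ converges to the common solution selected by $f$ if and only if $d(x_n,u_n)\to0$. This side condition can fail. Moreover, (b) reduces the family to a single inclusion, and without (a) the method can fail for every choice of parameters (Example 3.8).

Other explicit methods on manifolds avoid (a) for a single problem. The Tseng-type methods of Khammahawong et al. [15] and the extragradient methods of Hu et al. [14] require a Lipschitz field. Tang and Huang [22] and Batista et al. [4] treat variational inequalities with continuous and set-valued fields, respectively. They use line searches and projections onto half-spaces, which need not be convex when the curvature varies (see [17]). In Banach spaces, Uba [23] handles countable families through resolvents and generalized projections.

Our purpose is to find a point of
$$\Omega:=\mathrm{Fix}(S)\cap\mathrm{EP}(\Phi)\cap\bigcap_{i=0}^\infty(A_i+B_i)^{-1}0 \tag{1.4}$$
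without (a), (b), (c) or the side condition, and with set-valued $A_i$. We modify (1.2) by keeping two points. One follows the inclusions, the other follows $S$, $T_r^\Phi$ and $f$, and they attract each other weakly. This attraction damps the rotations that defeat (1.2). Theorem 3.4 proves convergence, for suitable vanishing steps, under conditions (H1)–(H5) of Section 3. We know of no earlier result of this generality with one forward evaluation per iteration, even in $\mathbf R^m$. We also show that, for (1.2) itself and under the hypotheses of [8], the side condition is redundant when $\lim\lambda_n<\overline\lambda$.

Several ingredients have precedents in linear spaces. Vanishing explicit steps were combined with a weaker regularization by Bruck [7] for one monotone operator, and by Maingé [18] for convex minimization. Our choice of subsequence in Step 3 is a variant of Maingé's. Damping by an auxiliary variable appears for saddle-point flows in [13, 26]. The backward-forward order is studied in [3], and the control of the indices is of the kind used by Browder [6].

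## 2. Preliminaries

Throughout, $\mathcal M$ is a finite dimensional Hadamard manifold with metric $\langle\cdot,\cdot\rangle$ and distance $d$. Its closed bounded sets are compact. We write
$$\log_x:=\exp_x^{-1},\qquad (1-t)x\oplus ty:=\exp_x(t\log_xy)\quad(0\le t\le1).$$
The following comparison inequalities are standard [5, 21]:
$$d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2\langle\log_xy,\log_xz\rangle=\|\log_xy-\log_xz\|^2, \tag{2.1}$$
$$d^2((1-t)x\oplus ty,p)\le(1-t)d^2(x,p)+td^2(y,p)-t(1-t)d^2(x,y). \tag{2.2}$$
Adding (2.1) at two vertices of a triangle gives
$$d^2(y,z)\le\langle\log_yx,\log_yz\rangle+\langle\log_zx,\log_zy\rangle. \tag{2.3}$$
Using (2.1) in the last term of (2.2) gives
$$d((1-t)x\oplus ty,p)\le\|(1-t)\log_px+t\log_py\|. \tag{2.4}$$
The projection $P_K$ onto a nonempty closed geodesic convex set $K$ is nonexpansive. A point $z\in K$ equals $P_Kx$ exactly when $\langle\log_zx,\log_zy\rangle\le0$ for all $y\in K$.

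For $u\in\mathcal M$, define $\omega(u)\ge0$ so that $-\omega(u)^2$ is the least sectional curvature on the closed ball of radius $2$ about $u$. The next lemma is a localized form of an estimate used by Zhang and Sra [27].

**Lemma 2.1.** *If $\zeta\in T_u\mathcal M$ and $\|\zeta\|\le1$, then for every $p\in\mathcal M$,*
$$d^2(\exp_u\zeta,p)\le d^2(u,p)-2\langle\zeta,\log_up\rangle+(1+\omega(u))(1+d(u,p))\|\zeta\|^2 .$$

*Proof.* Let $\omega=\omega(u)$ and $d(y,u)\le1$. If $0<s=d(y,q)\le1$, the Hessian comparison theorem [21] bounds the Hessian of $d(\cdot,q)$ at $y$ by $\omega\coth(\omega s)\le\omega+1/s$ (by $1/s$ if $\omega=0$). This Hessian vanishes in the radial direction. Hence the Hessian of $\frac12d^2(\cdot,p)$ at $y$ is at most $1+\omega$ when $d(y,p)\le1$.

If $d(y,p)>1$, take $q$ on the geodesic from $y$ to $p$ with $d(y,q)=1$. Then $d(\cdot,p)\le d(\cdot,q)+d(q,p)$, with equality at $y$. So the Hessian of $d(\cdot,p)$ at $y$ is at most $1+\omega$, and that of $\frac12d^2(\cdot,p)$ is at most $(1+\omega)d(y,p)$.

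In both cases the bound is at most $(1+\omega)(1+d(u,p))$. Taylor's formula along $t\mapsto\exp_ut\zeta$ gives the claim. □

**Definition 2.2.** A *curvature gauge* is a function $\chi:C\to[1,\infty)$ that is bounded on bounded sets and satisfies
$$c_0:=\sup_{u\in C}\frac{1+\omega(u)}{\chi(u)}<\infty .$$

The function $1+\omega$ is always a gauge. If $C$ is bounded, or if the curvature is bounded below, then $\chi\equiv1$ is a gauge. The algorithm does not use the value of $c_0$.

A mapping $S$ is *quasi-nonexpansive* if $\mathrm{Fix}(S)\ne\emptyset$ and $d(Sx,p)\le d(x,p)$ for all $x$ and all $p\in\mathrm{Fix}(S)$. It is *demiclosed at zero* if $x_n\to x$ and $d(x_n,Sx_n)\to0$ imply $Sx=x$.

A set-valued vector field $B$, with domain $\mathcal D(B)$ and graph $\operatorname{gph}B\subset T\mathcal M$, is *monotone* if
$$\langle b,\log_xy\rangle+\langle c,\log_yx\rangle\le0\quad\forall (x,b),(y,c)\in\operatorname{gph}B. \tag{2.5}$$
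Its resolvent is $J_\lambda^B(x)=\{u:\lambda^{-1}\log_ux\in Bu\}$. A bifunction $\Phi$ is *monotone* if $\Phi(x,y)+\Phi(y,x)\le0$ on $C\times C$. Its resolvent is
$$T_r^\Phi(x)=\{z\in C:\ r\Phi(z,y)\ge\langle\log_zx,\log_zy\rangle\ \ \forall y\in C\}.$$
The next two lemmas are essentially known (cf. [10, 16]).

**Lemma 2.3.** *Let $B$ be monotone with $J_\lambda^B(x)\neq\emptyset$ for all $x\in\mathcal M$ and $\lambda>0$. Then $J^B_\lambda$ is single-valued. If $(x,b)\in T\mathcal M$ satisfies the inequality in (2.5) for all $(y,c)\in\operatorname{gph}B$, then $b\in Bx$. In particular, $\operatorname{gph}B$ is closed.*

*Proof.* Single-valuedness follows from (2.3) and (2.5). For the second claim put $e=\exp_xb$, $y=J_1^Be$ and $c=\log_ye\in By$. By (2.3),
$$d^2(x,y)\le\langle b,\log_xy\rangle+\langle c,\log_yx\rangle\le0.$$
Thus $y=x$ and $b=c\in Bx$. □

**Lemma 2.4.** *Let $\Phi$ be monotone with $T_r^\Phi(x)\ne\emptyset$ for all $x\in\mathcal M$. Then $T:=T_r^\Phi$ is single-valued and demiclosed at zero, $\mathrm{Fix}(T)=\mathrm{EP}(\Phi)$, and*
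$$d^2(Tx,p)\le d^2(x,p)-d^2(x,Tx)\quad\forall x\in\mathcal M,\ p\in\mathrm{EP}(\Phi). \tag{2.6}$$

*Proof.* For $z\in T(x)$ and $z'\in T(x')$, monotonicity gives
$$\langle\log_zx,\log_zz'\rangle+\langle\log_{z'}x',\log_{z'}z\rangle\le0 .$$
For $x=x'$, this and (2.3) give $z=z'$. The equality $\mathrm{Fix}(T)=\mathrm{EP}(\Phi)$ follows from the definition. Taking $x'=z'=p$ and using (2.1) gives (2.6). Finally, if $x_n\to x'$ and $Tx_n\to x'$, the displayed inequality yields $d^2(Tx',x')\le0$ in the limit. □

## 3. Algorithms and Convergence Criteria

We fix a curvature gauge $\chi$ and work under the following conditions.

**(H1)** $f:C\to C$ is a contraction with coefficient $\delta\in[0,1)$, and $S:C\to C$ is quasi-nonexpansive and demiclosed at zero.

**(H2)** $\Phi$ is monotone, $r>0$, and $T:=T_r^\Phi$ is defined on all of $\mathcal M$.

**(H3)** Each $B_i$ is monotone, $\mathcal D(B_i)\subset C$, and $J_\lambda^{B_i}$ is defined on all of $\mathcal M$ for every $\lambda>0$.

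**(H4)** Each $A_i$ is a set-valued vector field on $C$ with nonempty convex values and closed graph, and is bounded on bounded sets. The bounds may depend on $i$.

**(H5)** The set $\Omega$ in (1.4) is nonempty, and each $p\in\Omega$ is a *Minty point* of every $A_i+B_i$, that is,
$$\langle a+b,\log_up\rangle\le0\quad\forall u\in\mathcal D(B_i),\ a\in A_iu,\ b\in B_iu. \tag{3.1}$$

The resolvents are also used as everywhere defined mappings in [8]; we make this an explicit hypothesis. Every continuous single-valued field satisfies (H4). Inequality (3.1) is automatic when $A_i$ is monotone: choose $a^*\in A_ip$ with $-a^*\in B_ip$, and add the inequalities (2.5) for $A_i$ and $B_i$.

For $w\in\mathcal M$ and $\lambda\in(0,1]$, an *$i$-step of size $\lambda$* from $w$ produces the point $w^+$ given by
$$u=J_\lambda^{B_i}w,\qquad a\in A_iu,\qquad w^+=(1-\theta)w\oplus\theta\exp_u(-\lambda a).$$
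Here $a$ is chosen arbitrarily and
$$\theta=\theta(\lambda,u,a):=\begin{cases}\dfrac1{\chi(u)(1+\|a\|^2)}&\text{if }\lambda^2\chi(u)(1+\|a\|^2)\le1,\\[2mm]0&\text{otherwise.}\end{cases} \tag{3.2}$$
Both fields are evaluated at the same point $u$. Together with (3.2), this makes the following estimate uniform in $i$. Lemmas 3.1, 3.2 and 3.3(i) use only (H3) and (H4).

**Lemma 3.1.** *Put $b=\lambda^{-1}\log_uw\in B_iu$ and $c_1=c_0+c_0^2/2$. Then $d(w^+,w)\le\theta d(w,u)+\lambda$, and for every $p\in\mathcal M$,*
$$d^2(w^+,p)\le d^2(w,p)-\tfrac12\theta d^2(w,u)+2\theta\lambda\langle a+b,\log_up\rangle+c_1\lambda^2(1+d(w,p)). \tag{3.3}$$

*Proof.* The case $\theta=0$ is trivial. Otherwise $\lambda^2\le\theta\le1$ and $\lambda\|a\|\le1$. Let $e=\exp_u(-\lambda a)$. The first claim follows from $d(w^+,w)=\theta d(w,e)$ and $\theta\|a\|\le1$. By Lemma 2.1 and (2.1),
$$\begin{aligned}d^2(e,p)&\le d^2(u,p)+2\lambda\langle a,\log_up\rangle+c_0\chi(u)\lambda^2\|a\|^2(1+d(u,p)),\\ d^2(u,p)&\le d^2(w,p)-d^2(w,u)+2\lambda\langle b,\log_up\rangle .\end{aligned}$$
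Since $\theta\chi(u)\|a\|^2\le1$, inequality (2.2) gives
$$d^2(w^+,p)\le d^2(w,p)-\theta d^2(w,u)+2\theta\lambda\langle a+b,\log_up\rangle+c_0\lambda^2\big(1+d(w,p)+d(w,u)\big).$$
It remains to note that
$$c_0\lambda^2d(w,u)\le\tfrac12\theta d^2(w,u)+\frac{c_0^2\lambda^4}{2\theta}\le\tfrac12\theta d^2(w,u)+\tfrac12c_0^2\lambda^2 .\qquad\square$$

For a discontinuous field, a single step need not detect a solution. The next lemma detects one from a long chain of steps that hardly moves.

**Lemma 3.2.** *Fix $i\ge0$ and $q\in\mathcal M$. For each $j$, let $v_0,\dots,v_N$ and $w_0,\dots,w_{N-1}$ be points such that $v_{k+1}$ results from $w_k$ by an $i$-step of size $\lambda_k$. All these data, including $N$, may depend on $j$. Suppose that the points lie in a bounded set independent of $j$, that $\frac13\le\sum_{k<N}\lambda_k\le1$, and that, as $j\to\infty$,*
$$\max_{k<N}\lambda_k+d(v_0,q)+d(v_N,q)+\sum_{k<N}\lambda_kd(v_k,q)+\sum_{k<N}d(v_k,w_k)\to0. \tag{3.4}$$
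*Then $0\in(A_i+B_i)q$.*

*Proof.* Let $u_k,a_k,b_k,\theta_k$ be the data of the $k$th step, and fix $(y,c)\in\operatorname{gph}B_i$. Monotonicity gives
$$\langle b_k,\log_{u_k}y\rangle\le-\langle c,\log_yu_k\rangle .$$
By (2.1), $d^2(u_k,y)\le d^2(w_k,y)+2\|c\|d(u_k,y)$. So the $u_k$ are bounded, uniformly in $j$ and $k$, and hence so are $\|a_k\|$ and $\chi(u_k)$. Since $\max\lambda_k\to0$, there is $\theta_*>0$ such that all $\theta_k\ge\theta_*$ for large $j$.

Sum (3.3) over $k$ with $p=y$. By (3.4) and boundedness, the quantities
$$\sum_k|d^2(w_k,y)-d^2(v_k,y)|,\qquad d^2(v_0,y)-d^2(v_N,y),\qquad\sum_k\lambda_k^2$$
tend to zero. Therefore
$$0\le\tfrac14\sum_k\theta_kd^2(w_k,u_k)\le\sum_k\theta_k\lambda_k\big[\langle a_k,\log_{u_k}y\rangle-\langle c,\log_yu_k\rangle\big]+o(1). \tag{3.5}$$
The right side is bounded, so $\sum_k\lambda_kd^2(w_k,u_k)=O(\max_k\lambda_k)\to0$. The Cauchy–Schwarz inequality and (3.4) now give
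$$\sum_k\lambda_kd(u_k,q)\to0. \tag{3.6}$$

Let $\mu_j$ be the probability measure on $T\mathcal M$ that puts mass proportional to $\theta_k\lambda_k$ at $(u_k,a_k)$. The normalizing sums are at least $\theta_*/3$. By (H4), these measures are carried by one compact subset of $\operatorname{gph}A_i$, so a subsequence converges weakly to a probability measure $\mu$ on that set.

By (3.6), $\mu$ is carried by $\{q\}\times A_iq$. Since $A_iq$ is compact and convex, $\bar a:=\int a\,d\mu$ belongs to $A_iq$. The measures do not depend on $(y,c)$. Passing to the limit in (3.5), we obtain
$$\langle-\bar a,\log_qy\rangle+\langle c,\log_yq\rangle\le0\quad\forall(y,c)\in\operatorname{gph}B_i .$$
Lemma 2.3 gives $-\bar a\in B_iq$. □

**Lemma 3.3.** (i) *If $p,p'$ are Minty points of $A_i+B_i$, possibly equal, then the geodesic segment joining them lies in $(A_i+B_i)^{-1}0$.*

(ii) *The set $\Omega$ is closed and geodesic convex.*

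*Proof.* Let $q$ lie on the segment joining two points $p,p'$. By uniqueness of geodesics, $q$ is the only point $x$ with
$$d(x,p)\le d(q,p)\quad\text{and}\quad d(x,p')\le d(q,p'). \tag{3.7}$$

(i) Starting from $v_0=q$, perform $j$ successive $i$-steps of size $1/j$, with $w_k=v_k$. By (3.1), (3.3) and $1+s\le2(1+s^2)$,
$$1+d^2(v_k,p)\le(1+2c_1j^{-2})^j\,(1+d^2(q,p))\quad(0\le k\le j).$$
The same holds for $p'$. The factor $(1+2c_1j^{-2})^j$ tends to $1$. So compactness and the uniqueness in (3.7) give $\max_kd(v_k,q)\to0$, and Lemma 3.2 applies.

(ii) The set $\mathrm{Fix}(S)\cap\mathrm{EP}(\Phi)$ is closed because $S$ and $T$ are demiclosed. Each $(A_i+B_i)^{-1}0$ is closed by (H4) and Lemma 2.3. If $p,p'\in\Omega$, then $Sq$ and $Tq$ satisfy (3.7), so $Sq=Tq=q$. By (i) and (H5), $q\in\Omega$. □

We now specify the order in which the inclusions are used. Let $\{\iota(m)\}_{m\ge0}$ be a sequence of indices such that each $i\ge0$ occurs among any $N_i$ consecutive terms, for some integer $N_i$. For example, if $\iota(m)$ is the exponent of $2$ in $m+1$, then $N_i=2^{i+1}$ works. Given step sizes $\lambda_n$, put
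$$t_n=\sum_{k<n}\lambda_k,\qquad i_n=\iota(\lfloor t_n\rfloor).$$

**Theorem 3.4.** *Assume (H1)–(H5). For arbitrary $x_0\in C$ and $v_0\in\mathcal M$, define*
$$\begin{cases}z_n=(1-\lambda_n)x_n\oplus\lambda_nv_n,\qquad w_n=(1-\lambda_n)v_n\oplus\lambda_nx_n,\\ u_n=J_{\lambda_n}^{B_{i_n}}w_n,\qquad a_n\in A_{i_n}u_n,\qquad\theta_n=\theta(\lambda_n,u_n,a_n),\\ v_{n+1}=(1-\theta_n)w_n\oplus\theta_n\exp_{u_n}(-\lambda_na_n),\\ y_n=ST_r^\Phi z_n,\\ x_{n+1}=(1-\alpha_n)y_n\oplus\alpha_nf(x_n),\end{cases} \tag{3.8}$$
*where $\{\alpha_n\}\subset(0,1)$, the sequence $\{\lambda_n\}\subset(0,\frac12]$ is nonincreasing, and*

(i) $\sum_{n=0}^\infty\alpha_n=\infty$;

(ii) $\alpha_n/\lambda_n\to0$ *and* $\lambda_n^2/\alpha_n\to0$.

*Then, for every choice of the $a_n$, both $\{x_n\}$ and $\{v_n\}$ converge to the unique point $x^*\in\Omega$ with $x^*=P_\Omega f(x^*)$.*

*Proof.* By Lemma 3.3, $P_\Omega f$ is a well defined contraction of $C$. Let $p=x^*$ be its fixed point and put $\nu=\log_pf(p)$. Then
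$$\langle\nu,\log_pq\rangle\le0\quad\forall q\in\Omega. \tag{3.9}$$
Conditions (i) and (ii) imply $\lambda_n\to0$, $\alpha_n\to0$ and $t_n\to\infty$. Set
$$\Psi_n=d^2(x_n,p)+d^2(v_n,p),\qquad D_n=\lambda_nd^2(x_n,v_n)+\theta_nd^2(w_n,u_n)+d^2(z_n,Tz_n),$$
and $\gamma=(1-\delta^2)/6$. We show in six steps that $\Psi_n\to0$.

**Step 1.** We claim that, for some constant $c_2$ and all large $n$,
$$\Psi_{n+1}\le(1-\gamma\alpha_n)\Psi_n-\tfrac14D_n+2\alpha_n\langle\nu,\log_py_n\rangle+c_2\lambda_n^2(1+\sqrt{\Psi_n}). \tag{3.10}$$

By (2.2) and $\lambda_n\le\frac12$,
$$\begin{aligned}d^2(z_n,p)+d^2(w_n,p)&\le\Psi_n-\lambda_nd^2(x_n,v_n),\\ d^2(w_n,p)&\le d^2(v_n,p)+\lambda_nd^2(x_n,p).\end{aligned} \tag{3.11}$$
By (3.3), (H5), (2.6) and (H1),
$$\begin{aligned}d^2(v_{n+1},p)&\le d^2(w_n,p)-\tfrac12\theta_nd^2(w_n,u_n)+c_1\lambda_n^2(1+\sqrt{\Psi_n}),\\ d^2(y_n,p)&\le d^2(z_n,p)-d^2(z_n,Tz_n).\end{aligned} \tag{3.12}$$
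Put $\eta=\log_py_n$ and $\varepsilon=\log_pf(x_n)-\nu$. Then $\|\eta\|\le\sqrt{\Psi_n}$, and $\|\varepsilon\|\le\delta d(x_n,p)$ by (2.1). From (2.4),
$$\begin{aligned}d^2(x_{n+1},p)&\le\|\alpha_n\varepsilon+(1-\alpha_n)\eta\|^2+2\alpha_n\langle\nu,\eta\rangle+\alpha_n^2\big(2\langle\nu,\varepsilon-\eta\rangle+\|\nu\|^2\big)\\ &\le\alpha_n\delta^2d^2(x_n,p)+(1-\alpha_n)d^2(y_n,p)+2\alpha_n\langle\nu,\eta\rangle+\alpha_n^2\big(4\|\nu\|\sqrt{\Psi_n}+\|\nu\|^2\big).\end{aligned}$$

Take $n$ so large that $\alpha_n\le\lambda_n/2$ and $\lambda_n\le3\gamma$. Combine the last estimate with (3.12), and use the two inequalities in (3.11) with weights $1-\alpha_n$ and $\alpha_n$. This gives
$$\Psi_{n+1}\le\Psi_n-\alpha_n(1-\delta^2-\lambda_n)d^2(x_n,p)-\tfrac12D_n+2\alpha_n\langle\nu,\eta\rangle+c_2\lambda_n^2(1+\sqrt{\Psi_n}).$$
Now (3.10) follows from
$$1-\delta^2-\lambda_n\ge3\gamma,\qquad 3d^2(x_n,p)\ge\Psi_n-2d^2(x_n,v_n),\qquad 2\gamma\alpha_n\le\lambda_n/4 .$$

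**Step 2.** We claim that $\{\Psi_n\}$ is bounded.

Eventually $\lambda_n^2\le\alpha_n$. The last two terms of (3.10) then sum to at most $c_3\alpha_n(1+\sqrt{\Psi_n})\le\frac\gamma2\alpha_n(\Psi_n+c_4)$, for suitable constants $c_3,c_4$. Hence $\Psi_{n+1}\le\max\{\Psi_n,c_4\}$ for large $n$, which proves the claim.

Consequently $x_n,v_n,z_n,w_n,y_n$ and $f(x_n)$ are bounded. So there is $K>0$ such that, for large $n$,
$$\Psi_{n+1}\le\Psi_n-\tfrac14D_n+K\alpha_n,\qquad d(x_{n+1},y_n)\le K\alpha_n. \tag{3.13}$$

**Step 3.** We select blocks of iterations on which the sum of the $D_n$ is small.

Let $I_m=\{n:m\le t_n<m+1\}$ and $n_m=\min I_m$, and put
$$\Gamma_m=\Psi_{n_m},\qquad\beta_m=\sum_{n\in I_m}\alpha_n,\qquad E_m=\sum_{n\in I_m}D_n,\qquad\ell=\limsup_{m\to\infty}\Gamma_m .$$
Then $\sum_{n\in I_m}\lambda_n\to1$, $\beta_m\to0$ and $\sum_m\beta_m=\infty$. By (3.13), for large $m$,
$$\Gamma_{m+1}-K\beta_m\le\Psi_n\le\Gamma_m+K\beta_m\quad\forall n\in I_m. \tag{3.14}$$
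It therefore suffices to prove that $\ell=0$.

We claim that for each $j\ge1$ there is $m_j\ge j$ with
$$\Gamma_{m_j+1}\ge\ell-1/j\quad\text{and}\quad\Gamma_{m_j+1}-\Gamma_{m_j}\ge-\beta_{m_j}/j. \tag{3.15}$$
Otherwise, for every $m\ge j$, the inequality $\Gamma_{m+1}\ge\ell-1/j$ would imply $\Gamma_m>\Gamma_{m+1}+\beta_m/j$. There are arbitrarily large $M$ with $\Gamma_{M+1}\ge\ell-1/j$. Backward induction from such an $M$ would give $\Gamma_j\ge j^{-1}\sum_{m=j}^M\beta_m$, which is impossible as $M\to\infty$.

For fixed $N$, (3.13) gives
$$\tfrac14\sum_{s=0}^NE_{m_j-s}\le\Gamma_{m_j-N}-\Gamma_{m_j+1}+K\sum_{s=0}^N\beta_{m_j-s}.$$
By (3.15) and the definition of $\ell$, it follows that
$$\sum_{s=0}^NE_{m_j-s}\to0\quad\text{for every }N. \tag{3.16}$$
Passing to a subsequence, we may assume that $x_{n_{m_j}}\to q\in C$.

**Step 4.** We claim that $q\in F:=\mathrm{Fix}(S)\cap\mathrm{EP}(\Phi)$ and that, for every $N\ge1$,
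$$\max\{d(x_n,q):n\in I_{m_j-s},\ 0\le s<N\}\to0. \tag{3.17}$$

Since $\{\lambda_n\}$ is nonincreasing,
$$\sum_{k,\,k+1\in I_{m_j-N}}\lambda_{k+1}\big[d^2(x_k,v_k)+d^2(x_{k+1},v_{k+1})\big]\le2E_{m_j-N}\to0 .$$
The total weight in this sum tends to $1$. So we can choose $k=k_j\in I_{m_j-N}$ with $d(x_k,v_k)\to0$ and $d(x_{k+1},v_{k+1})\to0$. By Lemma 3.1 and $\theta_k\le1$,
$$d(v_{k+1},v_k)\le\sqrt{D_k}+\lambda_k+\lambda_kd(x_k,v_k)\to0 .$$
Hence $d(x_{k+1},x_k)\to0$.

The distances $d(z_k,x_k)$, $d(Tz_k,z_k)$ and $d(x_{k+1},STz_k)$ also tend to zero. Thus $d(STz_k,Tz_k)\to0$. Since $T$ and $S$ are demiclosed, every cluster point of the bounded sequence $\{x_{k_j}\}$ lies in $F$. So there are $q_j\in F$ with $d(x_{k_j},q_j)\to0$.

We have $d(y_n,q_j)\le d(z_n,q_j)$, and so (3.13) gives
$$d(x_{n+1},q_j)\le d(x_n,q_j)+\lambda_nd(x_n,v_n)+K\alpha_n .$$
Let $W_j=I_{m_j-N}\cup\dots\cup I_{m_j}$. By (3.16) and the Cauchy–Schwarz inequality,
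$$\sum_{n\in W_j}\lambda_nd(x_n,v_n)\to0. \tag{3.18}$$
Also $\sum_{n\in W_j}\alpha_n\to0$. Hence $d(x_n,q_j)\to0$ uniformly for $n\in W_j$ with $n\ge k_j$. Taking $n=n_{m_j}$ shows that $q_j\to q$. Since $F$ is closed, both claims follow.

**Step 5.** We claim that $q\in\Omega$.

Fix $i$ and take $N=N_i$. For each large $j$ there is $m=m_j-s$, with $0\le s<N$, such that $\iota(m)=i$. All steps in $I_m$ are $i$-steps. By (3.17) and (3.18),
$$\sum_{n\in I_m}\lambda_nd(v_n,q)\to0,\qquad\sum_{n\in I_m}d(v_n,w_n)=\sum_{n\in I_m}\lambda_nd(x_n,v_n)\to0 .$$
Consider the indices with $t_n\in[m,m+\frac13)$ and those with $t_n\in[m+\frac23,m+1)$. On each group the sum of the $\lambda_n$ tends to $\frac13$. So there are $k$ in the first group and $k'$ in the second with $v_k\to q$ and $v_{k'}\to q$.

The chain $v_k,\dots,v_{k'}$ satisfies all hypotheses of Lemma 3.2. Hence $0\in(A_i+B_i)q$. Since $i$ was arbitrary and $q\in F$, the claim follows.

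**Step 6.** We claim that $\ell=0$.

Since $q\in F$, we have $d(y_n,q)\le d(x_n,q)+\lambda_nd(x_n,v_n)$. By (3.17), $y_n\to q$ uniformly for $n\in I_{m_j}$. By (3.14) and (3.15), $\Psi_n\ge\ell-o(1)$ uniformly on $I_{m_j}$.

Sum (3.10) over $I_{m_j}$ and divide by $\beta_{m_j}$. Using (3.15), $\lambda_n^2/\alpha_n\to0$ and (3.9), we obtain in the limit
$$0\le-\gamma\ell+2\langle\nu,\log_pq\rangle\le-\gamma\ell .$$
Thus $\ell=0$, and (3.14) gives $\Psi_n\to0$. □

**Remark 3.5.** Theorem 3.4 goes beyond [8, Theorem 3.4] in the following respects.

(i) Convergence does not depend on any condition on the generated sequence.

(ii) Inequality (1.3) is removed. The $A_i$ may be discontinuous, set-valued and of arbitrary growth, and their monotonicity is weakened to (H5).

(iii) Conditions (b) and (c) are removed, and $B_i$ may vary with $i$.

(iv) The mapping $S$ need only be quasi-nonexpansive and demiclosed, and $\{\alpha_n\}$ need not have bounded variation.

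The price is a modified iteration with one additional stored point, vanishing steps and the gauge $\chi$. We claim no rate of convergence.

For the class of problems in [8], the theorem reads as follows.

**Corollary 3.6.** *Let $f:C\to C$ be a contraction, $S:C\to C$ be nonexpansive, and $A_0,A_1,\dots$ be arbitrary continuous monotone vector fields on $C$. Let $\Phi$ satisfy (H2) and $B_i=B$ satisfy (H3). If $\Omega\ne\emptyset$, then (3.8) with $\alpha_n=\frac12(n+1)^{-1}$ and $\lambda_n=\frac12(n+1)^{-2/3}$ converges to $x^*=P_\Omega f(x^*)$.*

For powers of $n$, the parameter conditions are exact.

**Proposition 3.7.** *Let $\alpha_n=\frac12(n+1)^{-\sigma}$ and $\lambda_n=\frac12(n+1)^{-\tau}$ with $\sigma,\tau>0$. The conclusion of Theorem 3.4 holds for all data satisfying (H1)–(H5) if and only if $\tau<\sigma<2\tau$ and $\sigma\le1$.*

*Proof.* Sufficiency is Theorem 3.4. For necessity we use Euclidean examples with $S=I$, $\Phi=0$, $\chi=1$, $A_i=A$, $B_i=B$ and $x^*=0$. Suppose that $x_n,v_n\to0$, and put $s_n=x_n+v_n$. In each example $u_n=w_n$ and $Tz_n=z_n$ for large $n$, so
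$$s_{n+1}-s_n=\alpha_n(f(x_n)-z_n)-\theta_n\lambda_na_n .$$

If $\sigma>1$, take $C=\mathbf R$, $A=B=0$, $f\equiv0$ and $x_0=v_0=1$. All iterates are positive and $s_{n+1}\ge(1-\alpha_n)s_n$. Since $\sum\alpha_n<\infty$, this contradicts $s_n\to0$.

If $\sigma\le\min\{1,\tau\}$, take $C=\mathbf R$, $Ax=x$, $B=0$ and $f\equiv1$. Then $s_{n+1}-s_n=(1+o(1))\alpha_n$, which forces $s_n\to\infty$.

If $2\tau\le\sigma\le1$, take $C=[-1,1]^2$, let $B$ be its normal cone, $f\equiv0$, and
$$A(s,t)=\{|t|\}\times(1-s)\,\partial|t| .$$
This is the monotone field of the concave-convex function $(1-s)|t|$. Always select $\pm1$ from $\partial|t|$, so that $\theta_n\to\frac12$. The second coordinates $w_n''$ of $w_n$ satisfy
$$|w_n''|+|w''_{n+1}|\ge|w_{n+1}''-w_n''|=(\tfrac12+o(1))\lambda_n .$$
Since $\alpha_nz_n=o(\lambda_n^2)$, the first coordinate of $s_{n+2}-s_n$ is at most $-(\frac14+o(1))\lambda_n^2$. As $\sum\lambda_{2n}^2=\infty$, this again contradicts $s_n\to0$. □

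We finally return to (1.2) and show why it had to be modified.

**Example 3.8.** (i) Let $\mathcal M=\mathbf R$ and $C=[-1,1]$, and let $B$ be the normal cone of $C$. Take $A_nx=2x$, $S=-I$, $\Phi=0$, $f\equiv1$, $\lambda_n=1$ and $\alpha_n=1/(n+2)$. All hypotheses of [8] hold, with $[\underline\lambda,\overline\lambda]=[\frac12,1]$, $\rho=0$ and $\kappa=2$, and $\Omega=\{0\}$. From $x_0=1$, method (1.2) gives $x_n=1$ and $u_n=-1$ for all $n$.

(ii) Let $\mathcal M=C=\mathbf R^2$, $A_n(s,t)=(-t,s)$, $B=0$, $\Phi=0$, $S(s,t)=(s,0)$ and $f\equiv(1,0)$. Again $\Omega=\{0\}$. From $x_0=(1,0)$, method (1.2) gives $x_n=(1,0)$ for all $n$, whatever $\{\alpha_n\}$ and $\{\lambda_n\}$ are.

Corollary 3.6 applies to both problems.

The failure in (i) can occur only at the largest admissible step.

**Proposition 3.9.** *Under the hypotheses of [8, Theorem 3.4], suppose that $\lambda^*:=\lim\lambda_n<\overline\lambda$. Then the sequences (1.2) satisfy $d(x_n,u_n)\to0$, and hence $x_n\to x^*=P_\Omega f(x^*)$.*

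*Proof.* Fix $p\in\Omega$. Steps 1 and 2 of the proof in [8] do not use the side condition. They show that $\{x_n\}$ is bounded, $d(u_n,p)\le d(x_n,p)$ and $d(x_{n+1},x_n)\to0$. Also $d(x_{n+1},p)\le d(u_n,p)+O(\alpha_n)$. So every cluster point $(x,u)$ of $\{(x_n,u_n)\}$ satisfies $d(x,p)=d(u,p)$. We must show that $x=u$.

Put $v=\exp_x(-\lambda^*Ax)$ and $w=\exp_p(-\lambda^*Ap)$, and define
$$g(t)=d^2(\exp_x(-tAx),\exp_p(-tAp)),\qquad h(t)=d^2((1-t)u\oplus tv,(1-t)p\oplus tw).$$
For geodesics $\gamma_1,\gamma_2$, the second variation formula [21] and nonpositive curvature give
$$\frac{d^2}{dt^2}\,d^2(\gamma_1(t),\gamma_2(t))\ge2\|\gamma_1'(t)-\mathcal P\gamma_2'(t)\|^2, \tag{3.19}$$
where $\mathcal P$ is parallel transport from $\gamma_2(t)$ to $\gamma_1(t)$. In particular, $g$ and $h$ are convex.

By (b), $A_n\to A$ uniformly on bounded sets. Passing to the limit in (1.3) gives $g(\overline\lambda)\le g(0)$. Passing to the limit in the monotonicity inequality for $B$ at $u_n$ and $p$ gives
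$$h'(0)=-2\langle\log_uv,\log_up\rangle-2\langle\log_pw,\log_pu\rangle\ge0 .$$
Therefore
$$g(0)=h(0)\le h(1)=g(\lambda^*)\le g(0).$$
So $h$ is constant on $[0,1]$. The convex function $g$ attains its maximum over $[0,\overline\lambda]$ at the interior point $\lambda^*$, so it is constant too. Applying (3.19) at the pair $(v,w)$ to both functions gives $\log_vx=\mathcal P\log_wp=\log_vu$. Hence $x=u$. □

## 4. Applications

In this section $S=I$, $f$ is a contraction of $C$, $\Phi$ satisfies (H2), and $\chi,\alpha_n,\lambda_n,i_n$ are as in Theorem 3.4.

### 4.1. Minimization problems on Hadamard manifolds

Let $C=\mathcal M$. For each $i$, let $g_i:\mathcal M\to\mathbf R$ be geodesic convex, and let $h_i:\mathcal M\to(-\infty,\infty]$ be proper, lower semicontinuous and geodesic convex. The subdifferential
$$\partial g(x)=\{a\in T_x\mathcal M:\langle a,\log_xy\rangle\le g(y)-g(x)\ \ \forall y\in\mathcal M\}$$
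of such a function is monotone. Each $g_i$ is locally Lipschitz and everywhere subdifferentiable [24], so $A_i=\partial g_i$ satisfies (H4). The field $B_i=\partial h_i$ satisfies (H3), since its resolvent is the proximal mapping (cf. [11])
$$\operatorname{prox}_{\lambda h_i}(w)=\operatorname*{argmin}_{y\in\mathcal M}\Big\{h_i(y)+\frac1{2\lambda}d^2(y,w)\Big\}.$$

Every zero of $\partial g_i+\partial h_i$ minimizes $g_i+h_i$. Conversely, a minimizer $p$ satisfies
$$\langle a+b,\log_up\rangle\le(g_i+h_i)(p)-(g_i+h_i)(u)\le0\quad\forall a\in\partial g_i(u),\ b\in\partial h_i(u),$$
so it is a zero by Lemma 3.3(i). Theorem 3.4 gives the following result, in which no function needs to be differentiable.

**Theorem 4.1.** *Suppose that $\Omega=\mathrm{EP}(\Phi)\cap\bigcap_{i\ge0}\operatorname{argmin}(g_i+h_i)\ne\emptyset$. Generate $\{x_n\}$ by (3.8) with*
$$u_n=\operatorname{prox}_{\lambda_nh_{i_n}}(w_n),\qquad a_n\in\partial g_{i_n}(u_n).$$
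*Then $x_n\to x^*=P_\Omega f(x^*)$.*

### 4.2. Variational inequalities on Hadamard manifolds

Let $C_i\subset C$ be nonempty, closed and geodesic convex, and let $A_i$ satisfy (H4). Denote by $\mathrm{VI}(C_i,A_i)$ the set of $p\in C_i$ for which some $a^*\in A_ip$ satisfies
$$\langle a^*,\log_py\rangle\ge0\quad\forall y\in C_i .$$
This set is $(A_i+N_{C_i})^{-1}0$, where
$$N_{C_i}(u)=\{b\in T_u\mathcal M:\langle b,\log_uy\rangle\le0\ \ \forall y\in C_i\}\quad(u\in C_i).$$
The normal cone is monotone and has resolvent $P_{C_i}$, so it satisfies (H3).

The field $A_i$ is *pseudomonotone* on $C_i$ if, for $x,y\in C_i$, $a\in A_ix$ and $a'\in A_iy$,
$$\langle a,\log_xy\rangle\ge0\ \Longrightarrow\ \langle a',\log_yx\rangle\le0 .$$
In that case, for $p\in\mathrm{VI}(C_i,A_i)$, both $\langle a,\log_up\rangle$ and $\langle b,\log_up\rangle$ in (3.1) are nonpositive. So Theorem 3.4 applies.

**Theorem 4.2.** *Let each $A_i$ satisfy (H4) and be pseudomonotone on $C_i$. Suppose that $\Omega=\mathrm{EP}(\Phi)\cap\bigcap_{i\ge0}\mathrm{VI}(C_i,A_i)\ne\emptyset$. Generate $\{x_n\}$ by (3.8) with $u_n=P_{C_{i_n}}w_n$. Then $x_n\to x^*=P_\Omega f(x^*)$.*
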